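# Prophet Inequalities for Ageing Markets: Going Beyond Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A prophet inequality compares a gambler, who serves buyers online, with a prophet, who sees all of them in advance. The classical guarantees assume independent buyers. A random horizon breaks this assumption. Yet for one item and *iid* values, the factor $2$ is known to survive if the horizon ages in the sense of reliability theory.

We show that ageing can replace independence altogether. Take any random sequence of buyers with finitely many types and finite expected length. Call it *$\kappa$-ageing* if, after every arrival, the conditional expected number of future buyers of each type is at most $\kappa$ times the number expected at the outset. Independent buyers are $1$-ageing, and so are *iid* buyers with an independent horizon of increasing hazard rate. Under matroid constraints, the optimal worst-case approximation factor is exactly $1+\kappa$ for $\kappa\le1$ and $2+\ln\kappa$ for $\kappa\ge1$. One item with *iid* values and a random horizon is already the worst case. For XOS auctions we obtain the same factor when $\kappa\le1$, and lose at most an additive $1-\ln2$ otherwise. For subadditive auctions with known law and $\kappa\ge1$ we obtain $10+\log_2\kappa$. Finally, under a new-better-than-used condition, one independent sample of the whole market yields the optimal factor $2$. This holds for one item under arbitrary dependence, and for *iid* XOS buyers with an independent horizon.

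## 1 Introduction

A gambler meets buyers one at a time and must decide, irrevocably, what to give each of them. The return is the total value of the buyers for what they receive. The benchmark is a prophet, who knows the realised sequence and chooses the best feasible allocation. We write $\mathrm{OPT}$ for the prophet's expected return. An online algorithm is a *$C$-approximation* if its expected return is at least $\mathrm{OPT}/C$. The factor $C$ is *tight* for a class of instances if no smaller factor is achievable on the whole class. Algorithms may be randomised, and we make no claims on running time.

### 1.1 Prophet inequality models

**Independent buyers.** In the classical model [21] there is one item, and a fixed number of buyers have independent values with known laws. We consider two standard generalisations of the allocation problem.

- In the *matroid* problem, a buyer's type is a pair $(e,v)$, consisting of an element of a known matroid and a value $v\ge0$. The accepted buyers must have distinct elements that form an independent set.
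- In a *combinatorial auction* there are $m$ items, and a type is a monotone valuation $v:2^{[m]}\to[0,\infty)$ with $v(\emptyset)=0$. Buyers receive disjoint bundles. A valuation is *subadditive* if $v(A\cup B)\le v(A)+v(B)$. It is *XOS* if it is a maximum of finitely many nonnegative additive functions, called clauses.

**IID Prophet Inequality with Random Horizon (RH).** There is one item and the values are *iid*. Their number $H$ is random and independent of the values [15, 2, 14]. The gambler knows the law of $H$, but is not told whether the current buyer is the last. We write $\mu=\mathbb EH$ and $S(h)=\mathbb P(H\ge h)$.

**General markets.** A *market* is a random sequence $\theta_1,\dots,\theta_H$ of types from a finite set $\Theta$, with $H\ge1$ and $\mathbb EH<\infty$. The types may depend on each other and on $H$ in any way. This model contains both previous ones, and is the one we study.

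### 1.2 Previous bounds with and without independence

With independent buyers the tight factor is $2$ for one item [21], matroids [20] and XOS auctions [12]. For subadditive auctions, Correa and Cristi [7] obtained $6+\varepsilon$, which has since been improved to $4$ [28].

RH admits no constant-approximation in general. If the horizon has increasing hazard rate (IHR), Alijani et al. [2] give a tight $(2-1/\mu)$-approximation. Giambartolomei, Mallmann-Trenn and Saona [14] extend this guarantee along a chain of ageing classes. The chain includes the New Better than Used (NBU) and New Better than Used in Expectation (NBUE) classes, and ends with the $\mathcal G$ class. These tight bounds concern one item and *iid* values.

A separate line of work treats Markov random fields of maximum weighted degree $\Delta$. There, conditioning changes the law of any one buyer by a factor of at most $e^{4\Delta}$ [5]. The factor $20\Delta+15$ is achievable for one item [23], and $O(\Delta)$ for XOS auctions [13]. These bounds do not apply to a geometric horizon. Learning that $H\ge t$ multiplies the probability of each later arrival by $1/S(t)$, which is unbounded.

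Thus the factor $2$ holds both for independent buyers and for some very strongly dependent ones. We identify a property that the two cases share, and determine exactly what it guarantees.

### 1.3 Our contributions

The ageing classes in [14] describe the horizon. We apply the same idea to the entire arrival process, and contribute by:

- determining the tight factor for matroids at every degree of ageing;
- showing that RH is the worst case at every degree of ageing;
- obtaining nearly matching bounds for XOS and subadditive auctions;
- showing that, under NBU conditions, one past market can replace all distributional knowledge.

Let $\mathcal F_t$ be the history of the first $t$ steps. Let $N_t(\theta)$ be the number of buyers of type $\theta$ who arrive after step $t$, and put $n(\theta)=\mathbb EN_0(\theta)$.

**Definition 1.1 (Ageing market).** For $\kappa>0$, a market is *$\kappa$-ageing* if
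$$\mathbb E[N_t(\theta)\mid\mathcal F_t]\le\kappa\,n(\theta)\qquad\text{a.s., for all }t\ge1\text{ and }\theta\in\Theta .$$

For $\kappa=1$ this is the NBUE property of the whole market: a used market never promises more demand than a new one. The condition is one-sided and concerns only expected totals. In particular, the history may reveal a great deal about *when* buyers will come. Here are four examples.

1. A fixed number of independent buyers form a $1$-ageing market.
2. Suppose that each buyer, given the past and given that it arrives, has the same law. The market is then $\kappa$-ageing exactly when $\mathbb E[(H-t)^+\mid\mathcal F_t]\le\kappa\mu$ for all $t\ge1$. The horizon may depend on the observed types. If it is independent of them and NBUE, meaning $\mathbb E[H-t\mid H>t]\le\mu$ for all $t\ge0$, then $\kappa=1-1/\mu$ works.
3. Suppose that the market is $\kappa_0$-ageing given a hidden state, and every state has probability at least $w$. Then it is $(\kappa_0/w)$-ageing.
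4. A Markov random field of maximum weighted degree $\Delta$ is $e^{4\Delta}$-ageing.

Define
$$C(\kappa)=\begin{cases}1+\kappa,&0<\kappa\le1,\\ 2+\ln\kappa,&\kappa\ge1.\end{cases}$$

**Theorem 1.1.** *For every matroid and every $\kappa$-ageing market there is a $C(\kappa)$-approximation. The algorithm needs to know only the matroid, $\kappa$ and the vector $n$.*

So the matroid prophet inequality holds without any loss on all $1$-ageing markets, and the gambler need not know how the buyers are correlated. For *iid* buyers with an independent NBUE horizon, the factor $2-1/\mu$ extends from one item to every matroid. The theorem does not subsume the single-item result of [14], because $\mathcal G$ is larger than NBUE.

**Theorem 1.2.** *For all $\kappa>0$ and $\varepsilon\in(0,1)$ there is a $\kappa$-ageing instance of RH that admits no $(C(\kappa)-\varepsilon)$-approximation. Its horizon is a finite mixture of geometric laws.*

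Hence $C(\kappa)$ is tight for every $\kappa$. At a given degree of ageing, no matroid and no form of dependence is worse than one item with a random horizon. Mixtures of geometric laws have decreasing hazard rate. Letting $\kappa$ grow therefore rules out constant-approximations on that class, as conjectured in [14].

**Theorem 1.3.** *Consider a combinatorial auction whose market is $\kappa$-ageing.*

*(a) If the valuations are XOS, static anonymous item prices give a $(1+\kappa)$-approximation. For $\kappa\ge2$ there is also an online $(3+\ln(\kappa/2))$-approximation. Both algorithms need to know only $\kappa$ and $n$.*

*(b) If the valuations are subadditive, $\kappa\ge1$ and the law of the market is known, there is a $(10+\log_2\kappa)$-approximation.*

By Theorem 1.2, part (a) is tight for $\kappa\le1$ and within an additive $1-\ln2<0.31$ of tight for all $\kappa$. Part (b) is tight up to a constant factor.

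Our last result removes knowledge of the distributions. The gambler sees only one *past market*, that is, an independent copy of the whole sequence including its length. We use the following forms of ageing, the first of which is taken from [14].

**Definition 1.2 (NBU).** A horizon is NBU if $S(h+k)\le S(h)S(k)$ for all $h,k\ge1$. A single-item market with values $X_1,\dots,X_H$ and maximum $M$ is NBU if, for all $t\ge1$ and $x\ge0$,
$$\mathbb P(X_s>x\text{ for some }t<s\le H\mid\mathcal F_t)\le\mathbb P(M>x)\quad\text{a.s.}$$

Every IHR horizon is NBU. Independent values with a fixed horizon form an NBU market, and so does RH with an NBU horizon.

**Theorem 1.4.** *Given one past market and no other distributional information, the gambler has a $2$-approximation in each of the following settings:*

*(a) one item and any NBU market;*

*(b) a combinatorial auction with iid XOS buyers and an independent NBU horizon.*

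Geometric horizons of large mean show that $2$ is tight in both settings, even when all distributions are known [2]. Notably, the gambler does not need $\mu$, which one sample cannot estimate accurately.

### 1.4 Our techniques

**Ageing in place of resampling.** Proofs for independent buyers replace each buyer with a fresh copy, and evaluate that copy against the resources left at the end. This step is false under dependence. We instead charge each sale with all the future surplus that it destroys. Ageing bounds this charge at the moment of the sale, and the charges telescope. The resulting Lemma 2.1 is the only use of ageing in Theorems 1.1 and 1.3.

**High and low values.** When $\kappa>1$, Lemma 2.1 handles only values high enough to be rare. We collect the others with algorithms that work on every arrival sequence. A split of this kind appears in [23, 13]. To obtain exact constants, we make the two parts fit: the additive loss of the low-value algorithm is precisely the quantity that the high-value algorithm approximates.

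**Symmetry between whole markets.** Individual buyers cannot be swapped with their samples, but whole markets can. For subadditive buyers, we hide the real market among $\Theta(\kappa)$ simulated ones, of which at most one can destroy more than half of a bundle's value. For Theorem 1.4(b), swapping the past and present markets produces the convolution of $S$ with itself, which is what the NBU property controls.

### 1.5 Related work

Other relaxations of independence include negative dependence [26], linear correlations [16] and pairwise independence [6, 8]. The last does not suffice for a constant factor on matroids [9]. Aouad and Ma [3] study online matching with random numbers of arrivals.

Several of our ingredients have known counterparts.

- At $\kappa=1$, the decomposition in Lemma 3.1 is the one used for independent values by Abdi et al. [1]. Related decompositions appear in [17, 25].
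- The prices in Lemma 4.1 follow Feldman, Gravin and Lucier [12].
- Random thresholds on a logarithmic scale go back to one-way trading [10]. Exponential prices and overselling come from [4, 22, 24], and the random splitting of a subadditive bundle from [11].
- The equilibrium of random bids in Lemma 4.3 adapts the fixed-point argument of Correa and Cristi [7].

For independent values, Theorem 1.4(a) is due to Rubinstein, Wang and Weinberg [27], whose rule we use. Single-sample $2$-approximations for a fixed number of independent XOS buyers were found recently [29, 30]. The algorithm behind Theorem 1.4(b) is the secretary algorithm of Kesselheim et al. [19], with the sample serving as its observation phase as in [18]. Our contribution there is the analysis when both lengths are random.

### 1.6 Organisation of the paper

Section 2 states the ageing lemma. Sections 3, 4, 5 and 6 treat Theorems 1.1, 1.3, 1.2 and 1.4 respectively. Wherever we give only the idea of a proof, the complete argument is in the Supplementary materials.

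## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$, $x^+=\max(x,0)$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. For functions on $\Theta$, let $\langle n,g\rangle=\sum_\theta n(\theta)g(\theta)$. For a vector $p$ and a set $B$, let $p(B)=\sum_{j\in B}p_j$. Types with $n(\theta)=0$ are discarded.

### 2.2 Probabilistic model

After step $H$ we extend the sequence with a blank symbol, and set $\mathcal F_t=\sigma(\theta_1,\dots,\theta_t)$. Thus $\{H\ge t\}\in\mathcal F_t$. The gambler's coins are independent of the market. We denote by $\overline{\mathcal F}_t$ the $\sigma$-algebra generated by $\mathcal F_t$ and all the coins.

### 2.3 The ageing lemma

Think of $g_t(\theta)$ as what a buyer of type $\theta$ could still gain after step $t$.

**Lemma 2.1.** *Let the market be $\kappa$-ageing. Let $g_0\ge g_1\ge\dots\ge0$ be uniformly bounded random functions on $\Theta$, with $g_t$ measurable with respect to $\overline{\mathcal F}_t$. Then*
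$$\mathbb E\sum_{t=1}^Hg_{t-1}(\theta_t)\ \ge\ \mathbb E\langle n,g_0\rangle-\kappa\,\mathbb E\langle n,g_0-g_H\rangle .$$

*Proof.* The function $d_s=(g_{s-1}-g_s)\mathbf 1_{\{H\ge s\}}$ is nonnegative and $\overline{\mathcal F}_s$-measurable. For $t\le H$ we have $g_{t-1}=g_0-\sum_{s<t}d_s$, so
$$\sum_{t=1}^Hg_{t-1}(\theta_t)=\langle N_0,g_0\rangle-\sum_{s\ge1}\langle N_s,d_s\rangle .$$
Since $g_0$ is independent of the market, the first term has mean $\mathbb E\langle n,g_0\rangle$. Conditioning on $\overline{\mathcal F}_s$ gives $\mathbb E\langle N_s,d_s\rangle\le\kappa\,\mathbb E\langle n,d_s\rangle$. Finally, $\sum_sd_s=g_0-g_H$. ∎

**Remark 2.1.** For $\kappa=1$ the right-hand side is $\mathbb E\langle n,g_H\rangle$, which is the bound that resampling gives for independent buyers. The inequality also characterises ageing. To recover Definition 1.1, let $g$ be the indicator of one type and let it drop to zero after one chosen history.

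## 3 A tight approximation on matroids

Let the matroid have finite ground set $E$ and rank function $r$. We discard loops. For $A\subseteq E$, the expected surplus above the price $x$ is
$$s_A(x)=\sum_{(e,v)\in\Theta,\ e\in A}n(e,v)\,(v-x)^+ .$$

**Lemma 3.1.** *There are a partition $E_1,\dots,E_q$ of $E$ and prices $x_1\ge\dots\ge x_q\ge0$ with the following property. Put $F_i=E_1\cup\dots\cup E_i$ and $r_i(A)=r(A\cup F_{i-1})-r(F_{i-1})$. Then every $F_i$ is a flat, and*
$$\kappa\,s_A(x_i)\le x_i\,r_i(A)\quad\text{for all }A\subseteq E_i,\quad\text{with equality for }A=E_i. \tag{3.1}$$

*Idea of the proof.* Lower the price until some set becomes tight, contract that set, and repeat. See Appendix A.1.

Set $p_e=x_i$ for $e\in E_i$, and $U=\sum_is_{E_i}(x_i)$. For $z>0$ define
$$L(z)=\{e:p_e\ge z\},\qquad D(z)=\{e_t:t\le H,\ v_t\wedge p_{e_t}\ge z\}\subseteq L(z).$$
Since the prices are ordered, (3.1) gives
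$$\int_0^\infty r(L(z))\,dz=\sum_ix_i\,r_i(E_i)=\kappa U. \tag{3.2}$$
Write each value as $(v-p_e)^++v\wedge p_e$. The prophet accepts at most $r(D(z))$ buyers with $v\wedge p_e\ge z$. Therefore
$$\mathrm{OPT}\le U+\mathbb E\int_0^\infty r(D(z))\,dz. \tag{3.3}$$

The *high rule* keeps a set $A_i\subseteq E_i$ of accepted elements for each $i$. It accepts $(e,v)$ with $e\in E_i$ if $v\ge x_i$ and $e$ is not spanned by $A_i\cup F_{i-1}$.

For $\kappa>1$, the *low rule* draws $\xi$ uniformly from $[0,1)$ and sets $z_k=\kappa^{k+\xi}$ for $k\in\mathbb Z$. It keeps a set $B_k$ of accepted elements for each layer $L(z_k)\setminus L(z_{k+1})$. It accepts $(e,v)$ in that layer if $v\ge z_k$ and $e$ is not spanned by $B_k\cup L(z_{k+1})$. Elements of price zero are rejected.

Both rules are feasible, because each block's selection is independent after contracting all the blocks above it.

**Lemma 3.2.** *The expected returns of the two rules satisfy*
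$$W_{\rm hi}\ge U,\qquad (\ln\kappa)\,W_{\rm lo}\ge\mathbb E\int_0^\infty r(D(z))\,dz-U .$$

*Idea of the proof.* By (3.1), the prices collected by the high rule pay for the loss term in Lemma 2.1. The low rule is greedy within each layer, and loses only the rank of the layers above. By (3.2), this loss averages to $U/\ln\kappa$. See Appendix A.2.

*Proof of Theorem 1.1.* Since $D(z)\subseteq L(z)$, equations (3.2) and (3.3) give $\mathrm{OPT}\le(1+\kappa)U\le(1+\kappa)W_{\rm hi}$. This settles $\kappa\le1$. For $\kappa>1$, (3.3) and Lemma 3.2 give
$$\mathrm{OPT}\le2W_{\rm hi}+(\ln\kappa)\,W_{\rm lo}.$$
Run the high rule with probability $2/(2+\ln\kappa)$, and the low rule otherwise. ∎

**Remark 3.1.** Finiteness of $\Theta$ is not essential here. Suppose that $\mathrm{OPT}<\infty$ and that Definition 1.1 holds for every measurable set of types. Rounding values down to a finite set merges types, which preserves ageing. Refining the rounding gives the factor $C(\kappa)+\varepsilon$ for every $\varepsilon>0$.

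**Remark 3.2.** For one item, both rules use a single threshold. The horizons in [14, Theorem 1.2] have masses proportional to $h^{-1/(1+2\varepsilon)}$ up to $m$. They are $(m/\mu)$-ageing, and $m/\mu\to2+1/(2\varepsilon)$ as $m$ grows. The single-threshold hardness stated there can thus hold only in the limit $\varepsilon\to0$, and not for fixed $\varepsilon$. We do not use that statement.

## 4 Approximations for combinatorial auctions

For $\alpha>0$, let $\mathrm{LP}(\alpha)$ be the maximum of $\sum_{v,B}y(v,B)v(B)$ over $y\ge0$ subject to
$$\sum_By(v,B)\le n(v)\quad(v\in\Theta),\qquad\sum_v\sum_{B\ni j}y(v,B)\le\alpha\quad(j\in[m]).$$
The prophet's expected allocation is feasible for $\alpha=1$, so $\mathrm{OPT}\le\mathrm{LP}(1)$. By linear programming duality, there are prices $p\ge0$ such that
$$\mathrm{LP}(\alpha)=\alpha\,p([m])+\langle n,u\rangle,\qquad u(v)=\max_B\,\bigl(v(B)-p(B)\bigr). \tag{4.1}$$
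The high values are now measured by $\mathrm{LP}(\alpha)$, with $\alpha$ of order $1/\kappa$. The low values are measured by $\mathrm{OPT}-\mathrm{LP}(\alpha)$.

### 4.1 XOS buyers

**Lemma 4.1.** *For a $\kappa$-ageing XOS market and any $\alpha>0$, some static item prices have expected return at least $\mathrm{LP}(\alpha)/(1+\alpha\kappa)$.*

**Lemma 4.2.** *For any XOS market and any $0<\alpha\le1/2$, some online algorithm has expected return at least*
$$\frac{\mathrm{OPT}-\mathrm{LP}(\alpha)}{1+\ln(1/(2\alpha))}.$$

*Idea of the proofs.* The first applies Lemma 2.1 to each item. In the second, buyers make random requests, and an item's price grows exponentially with the probability that it has been sold. See Appendices B.1 and B.2.

*Proof of Theorem 1.3(a).* Lemma 4.1 with $\alpha=1$ gives the factor $1+\kappa$. For $\kappa\ge2$, take $\alpha=1/\kappa$. The returns of the two algorithms then satisfy
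$$\mathrm{OPT}\le2W_{\rm hi}+(1+\ln(\kappa/2))\,W_{\rm lo}.$$
Mix the algorithms in proportion to these coefficients. Both are defined from $\kappa$ and solutions of the linear programme, which depends on the market only through $n$. ∎

### 4.2 Subadditive buyers

An item-by-item argument is no longer possible. A bundle may lose most of its value even though each of its items is rarely sold.

**Lemma 4.3.** *For a $\kappa$-ageing subadditive market with known law, an even integer $K>4\kappa$ and any $\varepsilon>0$, some online algorithm has expected return at least*
$$\tfrac14\,(1-4\kappa/K)\,\mathrm{LP}(1/K)-\varepsilon .$$

**Lemma 4.4.** *For any subadditive market and any integer $d\ge1$, some online algorithm has expected return at least $(\mathrm{OPT}-\mathrm{LP}(2^{-d}))/d$.*

*Idea of the proofs.* In the first, buyers draw random bids, and an item is sold only to a bid that beats $k\approx K$ simulated markets. We apply Lemma 2.1 to the buyer's gain capped at half of its initial value. After averaging over $k$, the capped gain suffers a loss of order $1/K$, which offsets the factor $\kappa$. In the second, each item has $d$ virtual copies with doubling prices, and one random copy is real. See Appendices B.3 and B.4.

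*Proof of Theorem 1.3(b).* We may assume $\mathrm{OPT}>0$. Choose $K=2^d$ with $x=K/\kappa\in[12,24)$. Mixing the two algorithms gives a factor arbitrarily close to
$$d+\frac{4x}{x-4}=\log_2\kappa+\log_2x+\frac{4x}{x-4}.$$
For $x<16$, the last two terms sum to less than $4+6$. For $x\ge16$, they sum to less than $4.6+16/3<10$. It remains to take $\varepsilon$ small enough. ∎

## 5 The hard instance

For $\kappa<1$, take the geometric horizon with $\mathbb P(H>t)=\kappa^t$. It is $\kappa$-ageing, and $2-1/\mu=1+\kappa$. For every geometric horizon, two-point value distributions force a factor arbitrarily close to $2-1/\mu$ ([2]; the proof is reproduced in [14, Appendix B]). This gives Theorem 1.2 for $\kappa<1$.

For $\kappa\ge1$ we separate time scales, as in [15, 2], and make the last scale a hard geometric instance. Fix an integer $\ell\ge1$ and a large integer $N$. For $0\le i\le\ell$, put
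$$v_i=\kappa^{i/\ell},\qquad h_i=N^{2i+2}.$$
Draw a hidden index $J\in\{0,\dots,\ell\}$ with $\mathbb P(J\ge i)=1/v_i$. Given $J=i$, the horizon is geometric with mean $h_i$.

Independently, each buyer is of class $i$, with value $v_i$, with probability $N^{-2i-1}$. It is a *jackpot*, with value $\kappa N$, with probability $1/(Nh_\ell)$. Otherwise its value is $0$.

**Proposition 5.1.** *This instance is $\kappa$-ageing. As $N\to\infty$, the best expected return of the gambler is at most $1+o(1)$, while*
$$\mathrm{OPT}\ge2+\ell(1-\kappa^{-1/\ell})-o(1).$$

*Idea of the proof.* The value $v_i$ appears essentially only when $J\ge i$, so waiting for it is worth $1$. Waiting for the jackpot is also worth $1$. The prophet collects both $\mathbb Ev_J$ and the jackpot. See Appendix C.

Since $\ell(1-\kappa^{-1/\ell})\to\ln\kappa$ as $\ell\to\infty$, Theorem 1.2 follows.

## 6 A 2-approximation from one past market

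### 6.1 One item

Let $M'$ be the maximum of the past market. Toss a fair coin. On heads accept the first value at least $M'$, and on tails accept the first value greater than $M'$. Let $\tau$ be the time of acceptance.

*Proof of Theorem 1.4(a).* Fix $x\ge0$. Put $\pi=\mathbb P(M>x)$ and $a=\mathbb P(\tau\le H,\ X_\tau>x)$. The two markets are exchangeable and ties are broken fairly, so
$$\mathbb P(\tau\le H)=\tfrac12,\qquad\mathbb P(\tau\le H,\ M>x)=\tfrac12\,\mathbb P(M\vee M'>x)=\pi-\tfrac12\pi^2 .$$
On the second event, either $X_\tau>x$, or $X_\tau\le x$ and a later value exceeds $x$. Applying the NBU property on each event $\{\tau=t\le H,\ X_t\le x\}$ gives
$$\pi-\tfrac12\pi^2\le a+\bigl(\tfrac12-a\bigr)\pi .$$
If $\pi<1$, this rearranges to $a\ge\pi/2$. If $\pi=1$, then $M'>x$ almost surely, so $a=1/2$. Integrating over $x$ completes the proof. ∎

### 6.2 XOS buyers

List the $H'$ past buyers first and the present buyers after them. When the $s$-th buyer of this list arrives, with $s>H'$, compute an optimal allocation of all items among the first $s$ buyers. Give the new buyer the unsold part of its bundle. To break ties, attach *iid* continuous labels to the buyers, and let the allocation depend only on the unordered set of labelled buyers.

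Let $f(s)$ be the expected optimum for $s$ buyers. Then $f$ is nondecreasing, $f(0)=0$ and $\mathrm{OPT}=\mathbb Ef(H)$.

**Lemma 6.1.** *For iid XOS buyers and any independent horizon, this algorithm has expected return at least $\sum_{s\ge2}\nu(s)f(s)$, where $\nu\ge0$ satisfies*
$$\sum_{s>x}\nu(s)=\frac1{2x}\sum_{i=1}^xS(i)\,S(x+1-i)\qquad(x=1,2,\dots). \tag{6.1}$$

*Idea of the proof.* As in the secretary problem, an item is still unsold at position $s$ with probability at least $H'/(s-1)$. Exchanging $H$ and $H'$ turns the resulting weights into (6.1). See Appendix D.

*Proof of Theorem 1.4(b).* By the NBU property, each product in (6.1) is at least $S(x+1)$. Hence $\sum_{s>x}\nu(s)\ge\frac12\mathbb P(H>x)$ for $x\ge1$. The same holds for $x=0$, since (6.1) at $x=1$ shows that $\nu$ has total mass $1/2$. Therefore
$$\sum_s\nu(s)f(s)=\sum_{x\ge0}\bigl(f(x+1)-f(x)\bigr)\sum_{s>x}\nu(s)\ \ge\ \tfrac12\,\mathbb Ef(H).\qquad∎$$

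## 7 Conclusion

Independence and increasing hazard rates give the factor $2$ for the same reason: in both cases, the remaining market is no better than a new one. This property alone yields the tight guarantees for matroids and XOS auctions. When it fails by a factor $\kappa$, the exact cost on matroids is an additional $\ln\kappa$.

Two questions remain open. The first is whether $C(\kappa)$ is also the tight factor for XOS auctions when $\kappa>1$. The second is whether one past market gives a constant factor for matroids or XOS auctions on every $1$-ageing market.

# Supplementary materials

## A Proofs omitted from Section 3

### A.1 Proof of Lemma 3.1

The set $F_0=\emptyset$ is a flat, because there are no loops. Suppose that the flat $F_{i-1}\ne E$ has been constructed.

Every nonempty $A\subseteq E\setminus F_{i-1}$ has $r_i(A)\ge1$, and $s_A$ is continuous and nonincreasing. So the equation $\kappa s_A(x)=x\,r_i(A)$ has a unique root $x\ge0$. Let $x_i$ be the largest of these roots, and let $E_i$ be an inclusion-wise maximal set attaining it. Then
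$$\kappa\,s_A(x_i)\le x_i\,r_i(A)\qquad\text{for all }A\subseteq E\setminus F_{i-1}, \tag{A.1}$$
with equality at $A=E_i$.

Suppose that $F_i$ spanned some $e\notin F_i$. Adding $e$ to $E_i$ would keep the right-hand side of (A.1) and not decrease the left-hand side. Equality would persist, against maximality. Hence $F_i$ is a flat.

For $A\subseteq E\setminus F_i$, apply (A.1) to $A\cup E_i$ and subtract the equality for $E_i$. This gives $\kappa s_A(x_i)\le x_i\,r_{i+1}(A)$, so $x_{i+1}\le x_i$. ∎

### A.2 Proof of Lemma 3.2

**The high rule.** For $e\in E_i$, let $g_t(e,v)=(v-x_i)^+$ if $e$ is not spanned by $A_i\cup F_{i-1}$ after step $t$, and $g_t(e,v)=0$ otherwise. These functions are nonincreasing in $t$. In terms of the final sets $A_i$, the return is
$$\sum_ix_i|A_i|+\sum_{t\le H}g_{t-1}(\theta_t).$$
Since each $F_{i-1}$ is a flat, $\langle n,g_0\rangle=U$. Let $\overline A_i$ be the set of elements of $E_i$ spanned by $A_i\cup F_{i-1}$ at the end. By (3.1),
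$$\kappa\langle n,g_0-g_H\rangle=\sum_i\kappa\,s_{\overline A_i}(x_i)\le\sum_ix_i\,r_i(\overline A_i)=\sum_ix_i|A_i| .$$
Lemma 2.1 now gives $W_{\rm hi}\ge U$.

**The low rule.** Fix the arrival sequence. At the end, $B_k\cup L(z_{k+1})$ spans $D(z_k)$. Hence $|B_k|\ge\psi(z_k)$, where
$$\psi(z)=r(D(z))-r(L(\kappa z)).$$
The return is therefore at least $\sum_kz_k\psi(z_k)$. This series converges absolutely, since $\psi$ is bounded and vanishes for large $z$. Substituting $z=\kappa^{k+\xi}$ in each term and using (3.2),
$$\int_0^1\sum_kz_k\psi(z_k)\,d\xi=\frac1{\ln\kappa}\int_0^\infty\psi(z)\,dz=\frac1{\ln\kappa}\left(\int_0^\infty r(D(z))\,dz-U\right).$$
Taking expectations completes the proof. ∎

## B Proofs omitted from Section 4

Throughout, $O_t$ is the bundle that the prophet gives to buyer $t$. A clause $c$ of an XOS valuation $v$ *supports* $B$ if $c(B)=v(B)$.

### B.1 Proof of Lemma 4.1

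Let $y$ be optimal for $\mathrm{LP}(\alpha)$, and let $c^{v,B}$ be a clause of $v$ supporting $B$. Put
$$q_j=\frac1{1+\alpha\kappa}\sum_v\sum_{B\ni j}y(v,B)\,c^{v,B}_j,\qquad\text{so that}\qquad\sum_jq_j=\frac{\mathrm{LP}(\alpha)}{1+\alpha\kappa}.$$
Post the price $\kappa q_j$ on item $j$. Each buyer takes a utility-maximising bundle of unsold items. Define
$$g^j_t(v)=\mathbf 1_{\{j\text{ unsold after step }t\}}\sum_{B\ni j}\frac{y(v,B)}{n(v)}\bigl(c_j^{v,B}-\kappa q_j\bigr)^+ .$$

For any $B$, a buyer of type $v$ could take the unsold items $j\in B$ with $c_j^{v,B}>\kappa q_j$. The weights $y(v,B)/n(v)$ sum to at most $1$. So the utility of buyer $t$ is at least $\sum_jg^j_{t-1}(v_t)$.

The constraint on item $j$ gives
$$\langle n,g_0^j\rangle\ge(1+\alpha\kappa)q_j-\alpha\kappa q_j=q_j .$$
Let $\pi_j$ be the probability that $j$ is sold. By Lemma 2.1 and nonnegativity,
$$\mathbb E\sum_{t\le H}g^j_{t-1}(v_t)\ge\langle n,g^j_0\rangle(1-\kappa\pi_j)^+\ge q_j(1-\kappa\pi_j).$$
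Item $j$ also brings expected revenue $\kappa q_j\pi_j$. The return is utility plus revenue, so its mean is at least $\sum_jq_j$. ∎

### B.2 Proof of Lemma 4.2

**Step 1: the price curve.** Put
$$\Lambda=1+\ln\frac1{2\alpha},\qquad\varphi(w)=\tfrac12\wedge\alpha e^{\Lambda w},\qquad\Phi(w)=\int_0^w\varphi .$$
We claim that for all $w,c\in[0,1]$,
$$\Lambda\bigl[\Phi(w)+(1-w)(c-\varphi(w))^+\bigr]\ge c-\alpha. \tag{B.1}$$
Let $\beta=\Lambda(1-w)$. If $\beta\ge1$, then $\Lambda\Phi(w)=\varphi(w)-\alpha$, and (B.1) follows. If $\beta<1$, then $\varphi(w)=1/2$ and $\Lambda\Phi(w)=1-\alpha-\beta/2$. The left-hand side is then at least $1-\alpha-\beta(1-c)\ge c-\alpha$.

**Step 2: the algorithm.** Take $p$ from (4.1). We maintain numbers $w_j$, initially zero. A *request* of a buyer is one of its clauses with any set of coordinates replaced by zero. When a buyer arrives, choose a probability vector $x$ on its requests to maximise
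$$F(x)=\sum_cx_c\sum_j(1-w_j)c_j-\sum_jp_j\bigl[\Phi(w'_j)-\Phi(w_j)\bigr],\qquad w_j'=w_j+(1-w_j)\sum_{c:\,c_j>0}x_c .$$
Draw $c$ from $x$ with a fresh coin, and give the buyer the unsold items with $c_j>0$. Then replace $w$ by $w'$.

**Step 3: the analysis.** Fix the arrival sequence. Then $x$ and $w$ are deterministic, and by induction $w_j$ is the probability that $j$ has been sold. So the buyer's expected value is at least the first sum in $F(x)$.

Let $\Gamma_t$ be the maximum of $F$ at step $t$, and let $\bar w$ be the final vector. By telescoping, the expected return is at least
$$\sum_t\Gamma_t+\sum_jp_j\Phi(\bar w_j).$$

The function $F$ is concave and differentiable on nonnegative vectors, and $F(0)=0$. At the maximiser $x$, every request $c$ therefore satisfies
$$\Gamma_t\ge x\cdot\nabla F(x)\ge\frac{\partial F}{\partial x_c}(x)=\sum_{j:\,c_j>0}(1-w_j)\bigl(c_j-p_j\varphi(w_j')\bigr).$$
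For $j\in O_t$, let $c_j^*$ be the $j$-th coordinate of a clause of $v_t$ supporting $O_t$. Put $c_j^*=0$ if the prophet leaves $j$ unallocated. Apply the last inequality to this clause, keeping only the coordinates in $O_t$ that contribute positively. As $w\le w'\le\bar w$,
$$\Gamma_t\ge\sum_{j\in O_t}(1-\bar w_j)\bigl(c_j^*-p_j\varphi(\bar w_j)\bigr)^+ .$$

Now use (B.1) with $c=(c_j^*\wedge p_j)/p_j$ for each item with $p_j>0$. It follows that $\Lambda$ times the expected return is at least
$$\sum_j(c_j^*\wedge p_j)-\alpha\,p([m])\ \ge\ \sum_t\bigl(v_t(O_t)-u(v_t)\bigr)-\alpha\,p([m]).$$
Here we used $\sum_{j\in O_t}(c_j^*-p_j)^+\le u(v_t)$. By (4.1), the right-hand side has mean $\mathrm{OPT}-\mathrm{LP}(\alpha)$. ∎

### B.3 Proof of Lemma 4.3

Let $\bar v=\max_{v\in\Theta}v([m])$ and $\delta=\varepsilon/m$. A *bid* is a vector in $\mathbb R^m$ whose coordinates are multiples of $\delta$ in $[0,\bar v+\delta]$. A *strategy* $\sigma$ assigns to each type $v$ a distribution $\sigma_v$ on this finite set.

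Let all buyers of a market bid independently according to $\sigma$. The market's *top vector* $P$ is the coordinatewise maximum of their bids. For independent copies $P^1,P^2,\dots$ of $P$, put
$$B_k(b)=\{j:b_j>P^i_j\text{ for all }i\in[k]\},\qquad a_k(v,b)=\mathbb E\,v(B_k(b)),$$
$$\Gamma(v,b)=\frac1K\sum_{k=K/2}^{K-1}\left[(1-\kappa)\,a_k(v,b)+\kappa\,\frac k{k+1}\,a_{k+1}(v,b)\right].$$
Since $a_{k+1}\le a_k$, we have $\Gamma\le\bar v/2$. Also $\Gamma(v,0)=0$.

**Step 1: an algorithm for every strategy.** Choose $k$ uniformly from $\{K/2,\dots,K-1\}$ and simulate $P^1,\dots,P^k$. When a buyer of type $v$ arrives, draw $b$ from $\sigma_v$ and give the buyer the unsold items of $B_k(b)$. We show that the expected return is at least
$$\overline\Gamma=\sum_vn(v)\sum_b\sigma_v(b)\,\Gamma(v,b).$$

Fix $k$. Let $T(t)$ be the set of items sold by step $t$, and define
$$g_t(v)=\sum_b\sigma_v(b)\,\min\Bigl\{v\bigl(B_k(b)\setminus T(t)\bigr),\ \tfrac12v(B_k(b))\Bigr\}.$$
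These functions satisfy the hypotheses of Lemma 2.1. Each bid uses a fresh coin, so the expected return is at least $\mathbb E\sum_{t\le H}g_{t-1}(v_t)$. Moreover,
$$\mathbb Eg_0(v)=\tfrac12\sum_b\sigma_v(b)\,a_k(v,b).$$

Let $P^0$ be the top vector of the real market. Then $P^0,\dots,P^k$ are *iid*. Let $T_i$ be the set of items on which $P^i$ strictly exceeds the other $k$ vectors. The sets $T_0,\dots,T_k$ are disjoint, and $T(H)=T_0$.

For a fixed bid $b$, let $B'$ be the set of items on which $b$ strictly exceeds all $k+1$ vectors. Then $B'\subseteq B_k(b)$, and $B'$ is a symmetric function of the vectors. For $i\ne i'$, the sets $B'\setminus T_i$ and $B'\setminus T_{i'}$ cover $B'$. By subadditivity, at most one index $i$ has $v(B'\setminus T_i)<v(B')/2$. Exchangeability then gives
$$\mathbb E\min\Bigl\{v(B'\setminus T_0),\tfrac12v(B')\Bigr\}\ge\frac k{k+1}\cdot\frac{a_{k+1}(v,b)}2 .$$
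By monotonicity, $\mathbb Eg_H(v)$ is at least the $\sigma_v$-average of the right-hand side.

Lemma 2.1 bounds the expected return below by $(1-\kappa)\mathbb E\langle n,g_0\rangle+\kappa\,\mathbb E\langle n,g_H\rangle$. Substituting the two estimates and averaging over $k$ gives $\overline\Gamma$.

**Step 2: the choice of strategy.** The law of $P$ is continuous in $\sigma$ by dominated convergence, and hence so is $\Gamma$. Map $\sigma$ to the set of strategies that, for every $v$, are supported on the maximisers of $\Gamma(v,b)-b([m])$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we take as $\sigma$.

Let $\lambda(v)=\max_b\bigl(\Gamma(v,b)-b([m])\bigr)$. The zero bid shows that $\lambda(v)\ge0$. Thus every bid in use has $b([m])\le\bar v/2$. Since $P_j$ is at most the sum of the market's bids on $j$,
$$\overline\Gamma=\langle n,\lambda\rangle+\sum_vn(v)\sum_b\sigma_v(b)\,b([m])\ \ge\ \langle n,\lambda\rangle+\sum_j\mathbb EP_j. \tag{B.2}$$

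**Step 3: a deviation.** Fix $v$ and a bundle $B$. Draw further independent copies $Q^1,\dots,Q^K$ of $P$. Set $b_j=\delta+\max_iQ^i_j$ for $j\in B$, and $b_j=0$ otherwise. This is a valid bid by Step 2.

Write $\bar a_k=\mathbb E\,a_k(v,b)$. This sequence is nonincreasing and at most $v(B)$. We have
$$B_K(b)=\Bigl\{j\in B:\max_{i\in[K]}Q_j^i\ge\max_{i\in[K]}P_j^i\Bigr\}.$$
Exchanging the $P^i$ with the $Q^i$ gives a set with the same law, and the two sets cover $B$. Hence $\bar a_K\ge v(B)/2$. Therefore
$$\begin{aligned}\mathbb E\,\Gamma(v,b)&=\frac1K\sum_{k=K/2}^{K-1}\left(\bar a_k-\frac{\kappa\,\bar a_{k+1}}{k+1}\right)-\frac\kappa K\bigl(\bar a_{K/2}-\bar a_K\bigr)\\&\ge\frac{v(B)}4\left(1-\frac{2\kappa}K\right)-\frac{\kappa\,v(B)}{2K}=\gamma\,v(B),\end{aligned}$$
where $\gamma=\frac14(1-4\kappa/K)$. Since $\mathbb Eb_j\le\delta+K\,\mathbb EP_j$, we obtain
$$\lambda(v)\ge\gamma\,v(B)-\sum_{j\in B}(\delta+K\,\mathbb EP_j).$$
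Multiply by $y(v,B)$, where $y$ is optimal for $\mathrm{LP}(1/K)$, and sum over $v$ and $B$. As $\lambda\ge0$, the constraints on $y$ give
$$\langle n,\lambda\rangle\ge\gamma\,\mathrm{LP}(1/K)-m\delta-\sum_j\mathbb EP_j .$$
Together with (B.2), this yields $\overline\Gamma\ge\gamma\,\mathrm{LP}(1/K)-\varepsilon$. ∎

### B.4 Proof of Lemma 4.4

Let $\alpha=2^{-d}$ and take $p$ from (4.1). Run a virtual auction with $d$ copies of each item. The copies of $j$ are sold in order, and the $i$-th costs $2^{i-1}\alpha p_j$. Each buyer takes a utility-maximising bundle at the current prices, with at most one copy of each item that is not exhausted.

Fix the arrival sequence. Suppose that $k_j$ copies of $j$ are sold in total, and put $\phi_j=2^{k_j}\alpha p_j$. The virtual revenue is $\phi([m])-\alpha\,p([m])$. Let $T$ be the set of items exhausted at the end, so that $\phi_j=p_j$ on $T$.

The bundle $O_t\setminus T$ was available to buyer $t$ at a price of at most $\phi(O_t\setminus T)$. Also $v_t(O_t\cap T)\le\phi(O_t\cap T)+u(v_t)$. By subadditivity, the utility of buyer $t$ is at least
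$$v_t(O_t)-\phi(O_t)-u(v_t).$$
Adding the revenue, the virtual return is at least $\sum_t\bigl(v_t(O_t)-u(v_t)\bigr)-\alpha\,p([m])$. By (4.1), this has mean $\mathrm{OPT}-\mathrm{LP}(\alpha)$.

For the real allocation, draw independent uniform indices $\iota_j\in[d]$ in advance. Give item $j$ to the buyer who takes its $\iota_j$-th copy. Suppose that a buyer's virtual bundle is $B$, with copy numbers $i_j$. The $d$ sets
$$\{j\in B:\iota_j\equiv i_j+a\pmod d\},\qquad a=0,\dots,d-1,$$
partition $B$ and have the same law. The buyer receives the set with $a=0$. By subadditivity, its expected value is at least $v(B)/d$. ∎

## C Proof omitted from Section 5

*Proof of Proposition 5.1.* **Ageing.** By memorylessness, $\mathbb E[H-t\mid H\ge t]\le h_\ell$. Also $\mu\ge h_\ell\,\mathbb P(J=\ell)=h_\ell/\kappa$. So the market is $\kappa$-ageing.

**The prophet.** Given $J=i$, a buyer of class $i$ appears with probability $1-o(1)$, because $h_iN^{-2i-1}=N\to\infty$. Given $J=\ell$, which has probability $1/\kappa$, a jackpot appears with probability $(1+o(1))/N$. Hence $\mathrm{OPT}\ge\mathbb Ev_J+1-o(1)$. Moreover,
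$$\mathbb Ev_J=1+\sum_{i=1}^\ell\frac{v_i-v_{i-1}}{v_i}=1+\ell(1-\kappa^{-1/\ell}).$$

**The gambler.** While the market is open, the gambler sees only the buyers. We may therefore run its rule on an infinite *iid* sequence, and obtain a stopping time $\tau$ independent of $H$. The expected return is $\mathbb E[S(\tau)X_\tau]$, with no reward if $\tau=\infty$. This is the discounted formulation of [14, Theorem 2.1].

Put $\rho=1-1/h_\ell$, with $\rho^\infty=0$. At each step, jackpots contribute $\kappa/h_\ell$ to the expected value, independently of $\{\tau\ge t\}$. We also have
$$S(t)=\frac{\rho^{t-1}}\kappa+\mathbb P(J<\ell,\ H\ge t),\qquad\sum_{t\ge1}\mathbb P(J<\ell,\ H\ge t)\le h_{\ell-1}.$$
The expected return from jackpots is thus at most
$$\frac\kappa{h_\ell}\,\mathbb E\sum_{t\le\tau}S(t)\le1-\mathbb E\rho^\tau+\frac\kappa{N^2}.$$

Let $T_i$ be the first arrival time of class $i$ in the infinite sequence, and put $R_i(t)=\mathbb P(J<i,\ H\ge t)$. If the accepted buyer has class $i$, then $\tau\ge T_i$. Since $v_i\,\mathbb P(J\ge i)=1$,
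$$v_i\,S(\tau)\le\rho^{\tau-1}+\kappa R_i(T_i).$$
Here $R_0=0$. For $i\ge1$, a union bound gives
$$\mathbb ER_i(T_i)=\mathbb P(J<i,\ T_i\le H)\le h_{i-1}N^{-2i-1}=1/N .$$
So the expected return from these buyers is at most $\mathbb E\rho^{\tau-1}+\ell\kappa/N$. Since $\rho^{\tau-1}-\rho^\tau\le1/h_\ell$, the total is at most
$$1+\frac1{h_\ell}+\frac\kappa{N^2}+\frac{\ell\kappa}N=1+o(1).\qquad∎$$

## D Proof omitted from Section 6

*Proof of Lemma 6.1.* Condition on $H'=k$ and $H=h$. The combined list is then an initial segment of an *iid* sequence of labelled buyers. Let $B_s$ be the bundle of buyer $s$ in the optimal allocation among the first $s$ buyers. By symmetry, $\mathbb E\,v_s(B_s)=f(s)/s$.

Let $\mathcal A_i$ be the $\sigma$-algebra generated by the unordered set of the first $i$ buyers and by the sequence of all later buyers. These $\sigma$-algebras decrease with $i$. Given $\mathcal A_i$, buyer $i$ is uniform among the first $i$, so $\mathbb P(j\in B_i\mid\mathcal A_i)\le1/i$ for every item $j$. For $i'>i$, the bundle $B_{i'}$ is $\mathcal A_i$-measurable. Conditioning successively on $\mathcal A_{k+1},\dots,\mathcal A_{s-1}$ gives, for $s>k$,
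$$\mathbb P\bigl(j\notin B_{k+1}\cup\dots\cup B_{s-1}\mid\mathcal A_{s-1}\bigr)\ge\prod_{i=k+1}^{s-1}\Bigl(1-\frac1i\Bigr)=\frac k{s-1}.$$
Both $B_s$ and a clause of $v_s$ supporting it are $\mathcal A_{s-1}$-measurable. Summing over the items of $B_s$, the expected value received by buyer $s$ is at least $\frac k{s-1}\cdot\frac{f(s)}s$.

Removing the conditioning, the expected return is at least $\sum_{s\ge2}\nu(s)f(s)$, where
$$\nu(s)=\frac{\mathbb E\bigl[H'\,\mathbf 1_{\{H'<s\le H'+H\}}\bigr]}{s(s-1)}.$$
Put $Z=H+H'$. For an integer $x\ge1$, telescoping gives
$$\sum_{s>x}\nu(s)=\mathbb E\frac{H'}{H'\vee x}-\mathbb E\frac{H'}{Z\vee x}.$$
Since $H$ and $H'$ are exchangeable, the last expectation equals $\frac12\mathbb E\frac Z{Z\vee x}$. Using $\frac a{a\vee x}=\frac{a\wedge x}x$ and exchangeability once more,
$$\sum_{s>x}\nu(s)=\frac1{2x}\,\mathbb E\bigl[(H\wedge x)+(H'\wedge x)-(Z\wedge x)\bigr].$$
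The expression in brackets counts the indices $i\in[x]$ with $H\ge i$ and $H'\ge x+1-i$. By independence, its mean is $\sum_{i=1}^xS(i)S(x+1-i)$, which proves (6.1). ∎
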